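# How many weighted sums determine the efficient set of a multiobjective location problem involving the Manhattan norm?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how far the number of objectives of an unconstrained multiobjective location problem with the Manhattan norm can be reduced without changing the set of efficient solutions. We allow the distances to $p$ given facilities in $\mathbb R^d$ to be replaced by nonnegative weighted sums of these distances. We construct four sums that suffice in the plane and at most thirty that suffice in $\mathbb R^3$, and we prove that both numbers are optimal in the worst case. In higher dimensions no such constant exists. For $p\ge 8$, some instances need at least $\lfloor p/2\rfloor-1$ sums if $d=4$, and at least $p-4$ sums if $d\ge5$. For $d\ge 4$, a polynomial lower bound holds even if the sums may involve arbitrary new facilities.

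## 1. Introduction

In a multiobjective location problem, a new facility should be close to several existing facilities at the same time. For the Manhattan norm, the efficient solutions were described in the plane by Wendell, Hurter and Lowe [16] and by Chalmet, Francis and Kolen [5], and in $\mathbb R^3$ by Chepoi and Nouioua [6].

Every existing facility contributes one objective, so the number of objectives can be very large. Alzorba, Günther, Popovici and Tammer [3] therefore begin their Rectangular Decomposition Algorithm by deleting objectives. They prove that deleting one facility in the plane preserves the efficient set exactly when this facility is not minimal with respect to any of the four quadrant cones [3, Theorem 11]. Deletion is very effective on their random instances, but in the worst case it achieves nothing. For the facilities $(1,1),\dots,(p,p)$, the efficient set is the union of the squares $[t,t+1]^2$, $1\le t<p$, and no proper subset of the facilities yields this set.

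We ask what can be gained if objectives may also be added up. Given a set $A\subseteq\mathbb R^d$ of $p$ facilities, we look for nonnegative weights such that the multicriteria median problem (see Hamacher and Nickel [10])

$$\begin{pmatrix}\sum_{a\in A}\lambda^1_a\,\|x-a\|_1\\ \cdots\\ \sum_{a\in A}\lambda^m_a\,\|x-a\|_1\end{pmatrix}\longrightarrow \operatorname*{v-min}_{x\in\mathbb R^d}$$

has the same efficient solutions as the original problem. Deletion is the special case of unit weight vectors. Let $m_d(p)$ be the smallest $m$ that suffices for all sets of $p$ facilities in $\mathbb R^d$. Our main results are the following.

| Dimension | Number of weighted sums | Range |
|---|---|---|
| $d=2$ | $m_2(p)=4$ | $p\ge4$ |
| $d=3$ | $m_3(p)=30$ | $p\ge 8406$ |
| $d=4$ | $\lfloor p/2\rfloor-1\le m_4(p)\le p$ | $p\ge8$ |
| $d\ge5$ | $p-4\le m_d(p)\le p$ | $p\ge7$ |

The upper bounds hold for every $p$. Thus the reduction in [3] can be improved to a constant number of objectives, and this improvement extends to dimension three but no further. We also show that introducing new facilities does not move this threshold.

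Objective reduction has been studied for general problems by several authors. Redundant linear objectives go back to Gal and Leberling [9], and Löhne and Zillmann [12] exploit linear dependence between objectives. Ward [15] and Popovici [14] describe solution sets as unions of solution sets of subproblems, whereas we require a single problem. Brockhoff and Zitzler [4] give heuristics for aggregating objectives, and Dempe, Eichfelder and Fliege [7] analyze how linear combinations change the efficient set. The work closest to our question is by Karzand [11]. It characterizes, in terms of normal cones, the least number of linear scores that identify the Pareto set of a polyhedron, and shows that this number can be arbitrarily large. To our knowledge, the dependence on $d$ and $p$ for location problems has not been determined before.

Section 2 introduces the aggregated problem, and Section 3 collects tests for efficiency. The Aggregation Algorithm for $d\in\{2,3\}$ is stated in Section 4 and proved correct in Section 5. Section 6 shows that it uses the optimal number of objectives in the worst case. Section 7 treats $d\ge4$, and Section 8 concludes.

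## 2. Preliminaries

Throughout, $A\subseteq\mathbb R^d$ is a set of $p\ge2$ facilities and $\|x\|_1:=|x_1|+\dots+|x_d|$. The unit vectors of $\mathbb R^d$ are $e^1,\dots,e^d$, and $\sigma\circ w$ is the componentwise product of two vectors.

A *weight vector* is an element $\lambda\in\mathbb R^A_+\setminus\{0\}$. We put

$$f_\lambda(x):=\sum_{a\in A}\lambda_a\|x-a\|_1,\qquad \lambda(B):=\sum_{a\in B}\lambda_a\quad(B\subseteq A).$$

We say that $\lambda$ has a *majority on* $B$ if $\lambda(B)>\lambda(A\setminus B)$. A weight vector cannot have majorities on two disjoint sets.

Each nonempty finite set $\Lambda$ of weight vectors defines the problem

$$\big(f_\lambda(x)\big)_{\lambda\in\Lambda}\to\operatorname*{v-min}_{x\in\mathbb R^d}.\tag{$\mathcal P_\Lambda$}$$

The original location problem $(\mathcal P_A)$ is obtained when $\Lambda$ consists of all unit vectors of $\mathbb R^A$.

**Definition 1.** *A point $y$ dominates $x$ in $(\mathcal P_\Lambda)$ if $f_\lambda(y)\le f_\lambda(x)$ for all $\lambda\in\Lambda$, with at least one strict inequality. The set of points that are not dominated is denoted by $\mathrm{Eff}(\mathcal P_\Lambda)$.*

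**Definition 2.** *The set $\Lambda$ is exact if $\mathrm{Eff}(\mathcal P_\Lambda)=\mathrm{Eff}(\mathcal P_A)$. We write $m(A)$ for the least cardinality of an exact set, and*

$$m_d(p):=\max\{m(A)\mid A\subseteq\mathbb R^d,\ \operatorname{card}A=p\}.$$

Clearly $m(A)\le p$. If every facility has positive weight in some $\lambda\in\Lambda$, then domination in $(\mathcal P_A)$ implies domination in $(\mathcal P_\Lambda)$, so that

$$\mathrm{Eff}(\mathcal P_\Lambda)\subseteq\mathrm{Eff}(\mathcal P_A).\tag{1}$$

**Definition 3.** *Let $x\in\mathbb R^d$ and $\sigma\in\{-1,1\}^d$. The type of a facility $a$ at $(x,\sigma)$ is*

$$J(a):=\{i\mid\sigma_ia_i\le\sigma_ix_i\}.$$

*For $w\in\mathbb R^d_+$, the slopes at $(x,\sigma)$ are*

$$\delta_a(w):=\sum_{i\in J(a)}w_i-\sum_{i\notin J(a)}w_i,\qquad \delta_\lambda(w):=\sum_{a\in A}\lambda_a\delta_a(w).$$

The slopes are linear in $w$. For all sufficiently small $\varepsilon>0$ we have

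$$f_\lambda(x+\varepsilon\,\sigma\circ w)=f_\lambda(x)+\varepsilon\,\delta_\lambda(w).\tag{2}$$

## 3. The properties of efficient points

The first two lemmata are standard, and we include their short proofs. See Durier and Michelot [8] for descriptions of efficiency by directions in general normed spaces.

**Lemma 4.** *A point $x$ belongs to $\mathrm{Eff}(\mathcal P_\Lambda)$ if and only if, for all $\sigma\in\{-1,1\}^d$ and $w\in\mathbb R^d_+$, the slopes at $(x,\sigma)$ satisfy*

$$\big(\forall\lambda\in\Lambda:\ \delta_\lambda(w)\le0\big)\ \Longrightarrow\ \big(\forall\lambda\in\Lambda:\ \delta_\lambda(w)=0\big).\tag{3}$$

*Proof.* If (3) fails, then (2) yields a dominating point. Conversely, let $y$ dominate $x$, and write $y-x=\sigma\circ w$ with $w\ge0$. By convexity, $\delta_\lambda(w)\le f_\lambda(y)-f_\lambda(x)$ for all $\lambda$. Hence (3) fails. □

**Lemma 5.** *Let $x\in\mathbb R^d$ and let $\lambda$ be a weight vector. Suppose that, for every $i$, each of the sets $\{a\in A\mid a_i<x_i\}$ and $\{a\in A\mid a_i>x_i\}$ has weight less than $\lambda(A)/2$. Then $x\in\mathrm{Eff}(\mathcal P_A)$. In particular, $A\subseteq\mathrm{Eff}(\mathcal P_A)$.*

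*Proof.* The convex function $\xi\mapsto\sum_a\lambda_a|\xi-a_i|$ has negative left derivative and positive right derivative at $x_i$. So $x$ is the unique minimizer of $f_\lambda$. A point dominating $x$ would be another minimizer. □

We call $a\in A$ *exposed* if it is the unique minimizer or the unique maximizer of some coordinate on $A$.

**Lemma 6.** *Suppose that $A$ has at least three exposed facilities and that $\Lambda$ is exact. Then, for every exposed facility $a$, some $\lambda\in\Lambda$ has a majority on $\{a\}$.*

*Proof.* Choose $i$ and $\sigma$ with $\sigma_ia_i<\sigma_ib_i$ for all $b\in A\setminus\{a\}$. At $(a,\sigma)$ we have $\delta_\lambda(e^i)=2\lambda_a-\lambda(A)$. By Lemma 4, either some $\lambda$ has a majority on $\{a\}$, or $\lambda_a=\lambda(A)/2$ for all $\lambda\in\Lambda$.

In the second case, no $\lambda$ has a majority on any single facility. The second case then occurs for every exposed facility. This is impossible, because three facilities cannot each carry half of the total weight. □

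Lemma 4 is used for both the upper and the lower bounds. Lemmata 5 and 6 are needed in Sections 6 and 7.

## 4. Formulation of the Aggregation Algorithm

The algorithm forms $2d$ sums whose weights decrease geometrically along the coordinate directions. For $d=3$ it also keeps at most three single distances for each of the eight orthants.

**Algorithm 1 (Aggregation Algorithm).**

**Input:** A set $A\subseteq\mathbb R^d$ of $p$ facilities, where $d\in\{2,3\}$.

**Step 1.** For each $i\in\{1,\dots,d\}$ and $s\in\{-1,1\}$, list the facilities by nondecreasing value of $sa_i$, breaking ties arbitrarily. Let $\lambda^{i,s}$ give weight $2^{-r}$ to the $r$-th facility of this list. Let $\Lambda$ be the set of these vectors. If $d=2$, go to Output.

**Step 2.** For each $\sigma\in\{-1,1\}^3$ do the following, where $Z:=\{\sigma_3a_3\mid a\in A\}$.

- (a) For $z\in Z$ and $i=1,2$, let $c_i(z):=\min\{\sigma_ia_i\mid a\in A,\ \sigma_3a_3\le z\}$. Let $b^i(z)$ be a facility attaining this minimum.
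- (b) Call $z\in Z$ *good* if some $b^0(z)\in A$ satisfies $\sigma_ib^0_i(z)\le c_i(z)$ for $i=1,2$. Otherwise call $z$ *bad*.
- (c) Start with $B_\sigma:=\emptyset$. If there is a good value, add $b^0(z')$ to $B_\sigma$, where $z'$ is the largest good value. If there is a bad value, add $b^1(z'')$ and $b^2(z'')$, where $z''$ is the smallest bad value.
- (d) Add to $\Lambda$ the unit weight vectors of the facilities in $B_\sigma$.

**Output:** The set $\Lambda$. It has at most $4$ elements for $d=2$, and at most $6+8\cdot3=30$ elements for $d=3$.

**Remark 1.** With sorting, prefix minima and binary search, the algorithm takes $O(p\log p)$ operations if the weights are stored by their exponents.

## 5. Analysis of the Aggregation Algorithm

We need one lemma for each step. An index $i$ is called *dominant* for $w\in\mathbb R^d_+$ if $w_i\ge\sum_{j\ne i}w_j$.

**Lemma 7.** *Let $x\in\mathrm{Eff}(\mathcal P_A)$ and $\sigma\in\{-1,1\}^d$. Let $i$ be dominant for $w$, and put $\lambda:=\lambda^{i,\sigma_i}$. Then, at $(x,\sigma)$, either $\delta_\lambda(w)>0$ or $\delta_a(w)=0$ for all $a\in A$.*

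*Proof.* We have

$$w=\Big(w_i-\sum_{j\ne i}w_j\Big)e^i+\sum_{j\ne i}w_j(e^i+e^j)$$

with nonnegative coefficients. By linearity, it suffices to prove the alternative for $u=e^i$ and for $u=e^i+e^j$, $j\ne i$.

Put $c:=\|u\|_1$. Every slope $\delta_a(u)$ lies in $\{-c,0,c\}$. The value $c$ implies $i\in J(a)$, and the value $-c$ implies $i\notin J(a)$.

Suppose that these slopes do not all vanish. By Lemma 4, applied to $(\mathcal P_A)$, some facility $a$ has slope $c$. Every facility $b$ with slope $-c$ satisfies $\sigma_ib_i>\sigma_ix_i\ge\sigma_ia_i$, so it comes after $a$ in the list of Step 1. The weight of $a$ exceeds the total weight of all later facilities. Hence $\delta_\lambda(u)>0$. □

The next lemma is a variant of the theorem of Alon, Brightwell, Kierstead, Kostochka and Winkler [1] that the majority tournament of three linear orders has a dominating set of at most three vertices. The idea of sweeping along one order to a critical position comes from their work.

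**Lemma 8.** *Let $d=3$, $x\in\mathbb R^3$ and $\sigma\in\{-1,1\}^3$. Suppose that every pair of indices is contained in the type of some facility at $(x,\sigma)$. Then $\operatorname{card}J(b)\ge2$ for some $b\in B_\sigma$.*

*Proof.* After reflecting coordinates we may assume $\sigma=(1,1,1)$. By assumption, $Z$ has an element not exceeding $x_3$. Let $z$ be the largest one. The assumption for the pairs $\{1,3\}$ and $\{2,3\}$ gives $c_i(z)\le x_i$ for $i=1,2$.

*Case 1:* The value $z$ is good. Then $z\le z'$. Since $c_i$ is nonincreasing,

$$b^0_i(z')\le c_i(z')\le c_i(z)\le x_i\qquad(i=1,2).$$

So the type of $b^0(z')$ contains $\{1,2\}$.

*Case 2:* The value $z$ is bad. Then $z''\le z\le x_3$. Choose $a\in A$ with $a_1\le x_1$ and $a_2\le x_2$. Since $z''$ is bad, $c_i(z'')<a_i\le x_i$ for some $i\in\{1,2\}$. So the type of $b^i(z'')$ contains $\{i,3\}$. □

**Theorem 9.** *Let $d\in\{2,3\}$. The set $\Lambda$ generated by Algorithm 1 is exact. Hence $m_2(p)\le4$ and $m_3(p)\le30$ for every $p$.*

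*Proof.* The weights in Step 1 are positive, so (1) holds. For the reverse inclusion, let $x\in\mathrm{Eff}(\mathcal P_A)$. Fix $\sigma$ and $w\ge0$ such that $\delta_\lambda(w)\le0$ for all $\lambda\in\Lambda$. By Lemma 4, it suffices to show that $\delta_a(w)=0$ for all $a\in A$.

*Case 1:* Some index is dominant for $w$. Then Lemma 7 gives the assertion. This case always applies for $d=2$.

*Case 2:* We have $d=3$ and no index is dominant. For $\{i,j,k\}=\{1,2,3\}$ put

$$u^k:=e^i+e^j,\qquad \alpha_k:=\tfrac12(w_i+w_j-w_k)>0.$$

Then $w=\alpha_1u^1+\alpha_2u^2+\alpha_3u^3$. Every facility $b$ with $\operatorname{card}J(b)\ge2$ has $\delta_b(w)>0$, so no such facility lies in $B_\sigma$. By Lemma 8, some pair $\{i,j\}$ is contained in no type.

Let $k$ be the remaining index. Then $\delta_a(u^k)\le0$ for all $a$, and the efficiency of $x$ forces $\delta_a(u^k)=0$ for all $a$. Consequently $w$ and $w':=\alpha_iu^i+\alpha_ju^j$ have the same slopes. Since $w'_k=w'_i+w'_j$, Case 1 applies to $w'$. □

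**Remark 2.** In the plane one can avoid the geometric weights by using eight objectives. Let $T_1,\dots,T_4$ be the sets of minimal facilities with respect to the four quadrant cones, as computed in Step 1 of [3, Algorithm 2], and let $\tilde A$ be their union. Let $\Lambda$ consist of the four indicator vectors of these sets and of the unit vectors of a leftmost, a rightmost, a lowest and a highest facility, chosen in $\tilde A$. Then $\Lambda$ is exact.

Indeed, (1) and [3, Theorem 18] give $\mathrm{Eff}(\mathcal P_\Lambda)\subseteq\mathrm{Eff}(\mathcal P_{\tilde A})=\mathrm{Eff}(\mathcal P_A)$. Conversely, take $x,\sigma$ and $w\neq0$ as in the last proof, say with $\sigma=(1,1)$, and let $T_1$ belong to the cone $\mathbb R^2_+$. Since $x$ is efficient, the leftmost facility has $1$ in its type and the lowest facility has $2$ in its type. Their slopes force $w_1=w_2$. If some facility had type $\{1,2\}$, then some member of $T_1$ would have this type and no member of $T_1$ would have type $\emptyset$. The sum over $T_1$ would then have positive slope. Hence all $\delta_a(w)$ are nonpositive, and they vanish by Lemma 4.

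## 6. Optimality of the Aggregation Algorithm

**Theorem 10.** *We have $m_2(p)=4$ for all $p\ge4$.*

*Proof.* Let $A$ consist of $\pm e^1,\pm e^2$ and $p-4$ points of $(-1,1)^2$. There are four exposed facilities, so Lemma 6 gives $m(A)\ge4$. Theorem 9 gives the upper bound. □

For $d=3$ we construct six exposed facilities and eight clusters, one for each orthant. Each cluster will require three weight vectors with a majority on it.

Let $n:=175$ and $p\ge48n+6=8406$. Reading indices modulo $3$, define

$$r^\sigma_i:=(n+1)(3+\sigma_{i+1}-\sigma_{i+2})\qquad(\sigma\in\{-1,1\}^3,\ i=1,2,3).$$

Thus $n+1\le r^\sigma_i\le5(n+1)$. For every ordered pair $(i,j)$ of distinct indices and every $s\in\{1,\dots,n\}$, put

$$q^\sigma(i,j,s):=-\sigma\circ\big((r^\sigma_i+s)e^i+(r^\sigma_j-s)e^j\big).$$

The cluster $Q_\sigma$ consists of these $6n$ distinct points. Let $A$ consist of the eight clusters, the six points $\pm6(n+1)e^i$, and $p-8406$ points of $(-1,1)^3$. The six points on the axes are exposed.

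For $k\in\{1,2,3\}$ and $t\in\{1,\dots,n\}$, we use the test points and directions

$$x^\sigma(k,t):=-\sigma\circ\Big(r^\sigma+te^k-t\sum_{i\ne k}e^i\Big),\qquad w^k:=(2,2,2)+e^k.$$

**Lemma 11.** *The construction has the following properties.*

1°. *The clusters are pairwise disjoint, so $\operatorname{card}A=p$.*

2°. *Every test point belongs to $\mathrm{Eff}(\mathcal P_A)$.*

3°. *At $(x^\sigma(k,t),\sigma)$ we have $\delta_a(w^k)\le-1$ for all $a\in A\setminus Q_\sigma$.*

4°. *At $(x^\sigma(k,t),\sigma)$, the slope $\delta_a(w^k)$ of $a=q^\sigma(i,j,s)$ is as follows:*

| | $s<t$ | $s=t$ | $s>t$ |
|---|---|---|---|
| $k=i$ | $-3$ | $3$ | $-1$ |
| $k=j$ | $-3$ | $-3$ | $-3$ |
| $k\notin\{i,j\}$ | $1$ | $1$ | $-3$ |

*Proof.* 1°. Consider the condition

$$-\sigma_ia_i\ge r^\sigma_i-n\quad\text{for at least two indices }i.\tag{4}$$

Every point of $Q_\sigma$ satisfies (4). Since $r_i^\sigma-n\ge1$, the points on the axes and the points of $(-1,1)^3$ do not.

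Suppose that $a\in Q_\tau$ with $\tau\ne\sigma$ satisfies (4). Then $\tau$ agrees with $\sigma$ in the two indices concerned, and so differs from it exactly in the third index $l$. Changing $\sigma_l$ changes $r^\sigma_{l-1}$ and $r^\sigma_{l-2}$ by $2(n+1)$ in opposite directions. Hence one of the two indices satisfies

$$|a_i|\le r^\tau_i+n=r^\sigma_i-n-2,$$

a contradiction. So no point of another cluster satisfies (4).

2°. Let $\{i,j,k\}=\{1,2,3\}$. Then $x^\sigma(k,t)$ is the coordinatewise median of $q^\sigma(k,i,t)$, $q^\sigma(k,j,t)$ and $q^\sigma(i,j,t)$. Apply Lemma 5 with weight $1$ on these three facilities.

3°. A facility whose type has at least two elements satisfies (4), and therefore lies in $Q_\sigma$. Every other facility has slope at most $3-4=-1$.

4°. The index $i$ belongs to the type of $q^\sigma(i,j,s)$ exactly when $i\ne k$ or $s\ge t$. The index $j$ belongs to it exactly when $j\ne k$ and $s\le t$. The third index never belongs to it. The table follows from Definition 3. □

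**Theorem 12.** *We have $m_3(p)=30$ for all $p\ge8406$.*

*Proof.* By Theorem 9, it suffices to show $m(A)\ge30$ for the set $A$ constructed above. Assume that $\Lambda$ is exact and $\operatorname{card}\Lambda\le29$. Fix $\sigma$, write $Q:=Q_\sigma$, and define

$$R_k(t):=\{q^\sigma(k,j,t)\mid j\ne k\},\qquad R_k:=\bigcup_{t=1}^nR_k(t).$$

The sets $R_1,R_2,R_3$ partition $Q$. For fixed $\lambda$ and $k$, at most two values of $t$ satisfy $3\lambda(R_k(t))>\lambda(R_k)$. Since $2\cdot3\cdot29<n$, we can fix $t$ such that

$$3\lambda(R_k(t))\le\lambda(R_k)\qquad\text{for all }\lambda\in\Lambda\text{ and }k=1,2,3.\tag{5}$$

Let $\varphi_k(\lambda)$ denote the slope $\delta_\lambda(w^k)$ at $(x^\sigma(k,t),\sigma)$. We prove three assertions.

(a) *For each $k$, some $\lambda\in\Lambda$ satisfies $\varphi_k(\lambda)>0$.* The exposed facility $6(n+1)\sigma_1e^1$ has type $\emptyset$ and slope $-7$, while no facility has slope above $7$. By Lemma 6, some member of $\Lambda$ has a majority on this facility, so its value under $\varphi_k$ is negative. The test point is efficient, and Lemma 4 gives (a).

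(b) *If $\lambda\in\Lambda$ and $\varphi_k(\lambda)>0$, then $\lambda$ has a majority on $Q$.* By Lemma 11,

$$\varphi_k(\lambda)\le3\lambda(R_k(t))-\lambda(R_k\setminus R_k(t))+\lambda(Q\setminus R_k)-\lambda(A\setminus Q).$$

By (5), the first term is at most $\lambda(R_k)$. Hence $0<\varphi_k(\lambda)\le\lambda(Q)-\lambda(A\setminus Q)$.

(c) *No $\lambda\in\Lambda$ satisfies $\varphi_k(\lambda)>0$ and $\varphi_l(\lambda)>0$ with $k\ne l$.* Put $L:=R_1(t)\cup R_2(t)\cup R_3(t)$. For a facility in $Q$, the indices $k$ and $l$ select two different rows of the table in Lemma 11. The sum of the two slopes is therefore at most $4$ on $L$ and at most $-2$ on $Q\setminus L$. It is negative outside $Q$. Summing (5) over the three indices gives $3\lambda(L)\le\lambda(Q)$, and so

$$\varphi_k(\lambda)+\varphi_l(\lambda)\le6\lambda(L)-2\lambda(Q)\le0.$$

By (a), (b) and (c), three distinct members of $\Lambda$ have a majority on $Q_\sigma$. This holds for each of the eight clusters. By Lemma 6, each of the six exposed facilities also carries the majority of some member. These fourteen sets are pairwise disjoint. Hence $\operatorname{card}\Lambda\ge8\cdot3+6=30$, a contradiction. □

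## 7. Lower bounds in higher dimensions

Unless another $\sigma$ is specified, types and slopes in this section refer to $\sigma=(1,\dots,1)$. The following lemma gives both linear lower bounds.

**Lemma 13.** *Let $A$ be partitioned into sets $G_0,G_1,\dots,G_n$, where $n\ge3$. Suppose that $x^1,\dots,x^n\in\mathrm{Eff}(\mathcal P_A)$ and $w,w'\in\mathbb R^d_+$ satisfy the following conditions.*

1°. *At each $x^t$, the slope $\delta_a(w)$ equals $2$ on $G_t$, equals $0$ on $G_0$, and equals $-2$ elsewhere.*

2°. *At $x^1$, we have $\delta_a(w')<0$ for all $a\in G_0$.*

*Then $m(A)\ge n$.*

*Proof.* Let $\Lambda$ be exact and put $G:=A\setminus G_0$. At $x^t$ we have

$$\delta_\lambda(w)=4\lambda(G_t)-2\lambda(G).$$

For each $\lambda$, this is positive for at most one $t$. If $\operatorname{card}\Lambda<n$, there is thus a value $t$ for which it is positive for no $\lambda\in\Lambda$. By Lemma 4, $\lambda(G_t)=\lambda(G)/2$ for all $\lambda\in\Lambda$.

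It follows that $\lambda(G_s)\le\lambda(G)/2$ for all $s\ge1$ and all $\lambda\in\Lambda$. Lemma 4 at $x^s$ turns these inequalities into equalities. Since $n\ge3$, we obtain $\lambda(G)=0$ for all $\lambda\in\Lambda$. By 2°, every $\delta_\lambda(w')$ is then negative at $x^1$. This contradicts the efficiency of $x^1$. □

**Theorem 14.** *We have $m_4(p)\ge\lfloor p/2\rfloor-1$ for all $p\ge8$.*

*Proof.* Put $n:=\lfloor p/2\rfloor-1$ and $M:=n+1$. For $t=1,\dots,n$ define

$$b^t:=(t,t,M,-t),\qquad c^t:=(M,M,t,-t),\qquad x^t:=(t,t,t,-t),$$

and let $G_t:=\{b^t,c^t\}$. Let $G_0$ consist of $z^1:=(0,M,0,0)$, $z^2:=(M,0,0,0)$ and, if $p$ is odd, $(M+1,0,0,0)$. The union $A$ of these sets has $p$ elements.

Give $b^t,c^t,z^1,z^2$ the weights $3,2,1,1$. In every coordinate, the weight strictly on either side of $x^t$ is at most $3<7/2$. Hence $x^t\in\mathrm{Eff}(\mathcal P_A)$ by Lemma 5.

At $x^t$, the facilities in $G_0$ have type $\{1,3\}$ or $\{2,3\}$. The other types are

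| | $s<t$ | $s=t$ | $s>t$ |
|---|---|---|---|
| $b^s$ | $\{1,2\}$ | $\{1,2,4\}$ | $\{4\}$ |
| $c^s$ | $\{3\}$ | $\{3,4\}$ | $\{4\}$ |

Thus Lemma 13 applies with $w=(1,1,2,2)$ and $w'=e^4$. □

The remaining two theorems share a construction. Let $d\ge4$ and $k:=d-1$. For $i=1,\dots,k$, let $z^i\in\mathbb R^d$ have coordinates $i$ and $d$ equal to $0$, and all other coordinates equal to $n+1$. For $S\subseteq\{1,\dots,n\}^k$ put

$$A_S:=\{(u,1)\mid u\in S\}\cup\{z^1,\dots,z^k\}.$$

At a point $(u,0)$ with $u\in\{1,\dots,n\}^k$, the types are

$$J(z^i)=\{i,d\},\qquad J((v,1))=\{i\le k\mid v_i\le u_i\}.\tag{6}$$

**Lemma 15.** *If $A\supseteq A_S$ and $u\in S$, then $(u,0)\in\mathrm{Eff}(\mathcal P_A)$.*

*Proof.* Give $(u,1)$ the weight $k-1$ and each $z^i$ the weight $1$. The total weight is $2k-1$. In every coordinate, the weight strictly on either side of $(u,0)$ is at most $k-1$. Apply Lemma 5. □

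**Theorem 16.** *We have $m_d(p)\ge p-4$ for all $d\ge5$ and $p\ge7$.*

*Proof.* First let $d=5$. Put $n:=p-4$ and

$$u^t:=(t,\ t,\ n+1-t,\ n+1-t),\qquad S:=\{u^1,\dots,u^n\},\qquad A:=A_S.$$

Let $G_0:=\{z^1,\dots,z^4\}$, $G_t:=\{(u^t,1)\}$ and $x^t:=(u^t,0)$. The points $x^t$ are efficient by Lemma 15. By (6), the type of $(u^s,1)$ at $x^t$ is $\{1,2\}$, $\{1,2,3,4\}$ or $\{3,4\}$, according as $s<t$, $s=t$ or $s>t$. Lemma 13 applies with $w=(1,1,1,1,2)$ and $w'=(1,1,1,1,0)$.

For $d>5$, append zero coordinates to the facilities. This replaces each set $\mathrm{Eff}(\mathcal P_\Lambda)$ by $\mathrm{Eff}(\mathcal P_\Lambda)\times\{0\}$, so $m(A)$ is unchanged. □

One might hope to avoid these bounds by introducing new facilities. Let $m^*(A)$ be the least cardinality of a set $\Lambda$ of weight vectors on an *arbitrary* finite set $A'\subseteq\mathbb R^d$ such that $\mathrm{Eff}(\mathcal P_\Lambda)=\mathrm{Eff}(\mathcal P_A)$. The size of $A'$ is not restricted, and $m^*(A)\le m(A)$.

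We bound $m^*$ by counting sign patterns, a method used by Alon, Frankl and Rödl [2] for geometric realizations of set systems. We need the following form of Warren's theorem (see Matoušek [13, Theorem 6.2.1]).

**Lemma 17.** *Let $N\ge\ell\ge2$. Any $N$ real polynomials of degree at most $d$ in $\ell$ variables attain at most $(50dN/\ell)^\ell$ sign vectors in $\{-1,0,1\}^N$.*

**Theorem 18.** *For every $d\ge4$ there is $c_d>0$ such that, for all sufficiently large $p$, some set $A\subseteq\mathbb R^d$ of at most $p$ facilities satisfies*

$$m^*(A)\ge c_d\,\frac{p^{(d-3)/(d-2)}}{\log p}.$$

*Proof.* Put $k:=d-1$ and $n:=\lfloor(p-d)^{1/(d-2)}\rfloor$. The coordinate sum takes at most $kn$ values on $\{1,\dots,n\}^k$. So it has a level set $D$ with

$$n^{d-2}/k\le\operatorname{card}D\le n^{d-2}.$$

For $S\subseteq D$ let $A_S^+:=A_S\cup\{(n+1,\dots,n+1)\}$. This set has at most $p$ elements. We claim that

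$$\{u\in D\mid(u,0)\in\mathrm{Eff}(\mathcal P_{A_S^+})\}=S.\tag{7}$$

The inclusion "$\supseteq$" is Lemma 15. For "$\subseteq$", let $u\in D\setminus S$ and $w:=(1,\dots,1,k-2)$. No $v\in S$ satisfies $v\le u$, because $v\neq u$ and the coordinate sums agree. By (6), every facility of $A_S$ therefore has slope at most $0$ at $(u,0)$. The additional facility has negative slope. By Lemma 4, $(u,0)$ is not efficient.

Let $m:=\max_{S\subseteq D}m^*(A_S^+)\le p$. For each $S$, choose $m$ weighted sums, on any facilities, whose efficient set is $\mathrm{Eff}(\mathcal P_{A_S^+})$. Repeat a sum if necessary. Each sum has the form $g_1(x_1)+\dots+g_d(x_d)$. Record the derivatives of $g_1,\dots,g_k$ at $1,\dots,n$ and of $g_d$ at $0$, in both directions $+1$ and $-1$. Together these numbers form a vector

$$\theta(S)\in\mathbb R^\ell,\qquad \ell:=2m(kn+1).$$

Fix $u\in D$ and $\sigma\in\{-1,1\}^d$. At $((u,0),\sigma)$, the vector of the $m$ slopes is $Cw$, where the entries of the $m\times d$ matrix $C$ are coordinates of $\theta(S)$. Their positions depend only on $u$ and $\sigma$. Let $H$ be obtained from $C$ by appending the rows $-e^1,\dots,-e^d$.

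Condition (3) fails for some $w\geq0$ exactly when the pointed cone $\{w\mid Hw\le0\}$ has an extreme ray on which $Cw\ne0$. Every extreme ray is spanned, up to sign, by the vector of cofactors of some $d-1$ rows of $H$. So (3) fails exactly when one of these signed cofactor vectors $v$ satisfies $Hv\le0$ and $Cv\ne0$. Each entry of $Hv$ is identically zero or, up to a fixed sign, a $d\times d$ minor of $H$. Hence the signs of these minors decide whether (3) holds for all $w$.

Over all $u$ and $\sigma$, the minors form a fixed list of at most

$$N:=2^dn^{d-2}(m+d)^d$$

polynomials of degree at most $d$ on $\mathbb R^\ell$, and $N\ge\ell$. By Lemma 4 and (7), their signs at $\theta(S)$ determine $S$. Lemma 17 gives $2^{\operatorname{card}D}\le(50dN)^\ell$, and therefore

$$n^{d-2}/k\le2m(kn+1)\log_2(50dN).$$

Since $m\le p$ and $n\le p$, we have $\log_2(50dN)=O(\log p)$ for fixed $d$. Thus $m=\Omega(n^{d-3}/\log p)$, which proves the theorem. □

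## 8. Concluding remarks

We have examined how far the objective reduction of [3] can be carried when nonnegative weighted sums are admitted and the efficient set must stay the same.

- In the plane four objectives always suffice, and in $\mathbb R^3$ thirty always suffice. Both numbers are optimal, and no general position assumption is needed.
- In $\mathbb R^4$ the worst case needs a linear number of objectives. From dimension five on, there are instances in which at most four objectives can be saved.
- A bound independent of $p$ exists only up to dimension three, even if arbitrary new facilities may be used.

The factor of about two between the bounds for $m_4(p)$ remains open, and we do not know whether the exponent in Theorem 18 is optimal. We have not tried to minimize the number $8406$ in Theorem 12.
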